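# Restricted merit functions and low-rank factorization for the monotone semidefinite complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone semidefinite complementarity problems whose map is continuously differentiable and depends on the $n\times n$ matrix variable $X$ only through $m$ linear measurements. We construct a restricted merit function and substitute $X=UU^T$, where $U$ has $r$ columns. If $r(r+3)/2>m$, every stationary point is a solution or a strict saddle. No genericity, symmetry of the Jacobian or constraint qualification is assumed, so the result covers the optimality conditions of every semidefinite program with $m$ equality constraints. The bound is exact. If $r<n$ and $r(r+3)/2\le m$, every merit function $\psi(X,F(X))$ with locally Lipschitz $\nabla\psi$ acquires a spurious local minimizer on some problem of the class. The new function also preserves strict complementarity, and its level sets are bounded when feasibility is stable under perturbation. Under this last condition, and for semialgebraic $C^2$ maps, gradient descent with a small step reaches a solution from almost every starting point in a given level set. Each evaluation of the function requires eigenvalues of an $n\times n$ matrix.

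**Key words:** Semidefinite complementarity problem, restricted NCP-function, merit function, Burer–Monteiro factorization, strict complementarity, bounded level sets.

## 1. Introduction

Let $S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product. Put $\mathcal E=S^n\times R^l$, where $l\ge0$, and let $K=S^n_+\times R^l$ and $K^*=S^n_+\times\{0\}$. The semidefinite complementarity problem asks for a point $x=(X,u)$ with

$$\text{[SDCP]}\qquad x\in K,\quad F(x)\in K^*,\quad \langle x,F(x)\rangle=0 .$$

Here $F:K\to\mathcal E$ is of class $C^1$, meaning that it is the restriction of a $C^1$ map. All other hypotheses concern only its values on $K$. In particular, $F$ is monotone if $\langle F(x)-F(x'),x-x'\rangle\ge0$ on $K$.

Merit functions turn this problem into a minimization problem [20, 23]. For the nonlinear complementarity problem, Solodov [19] and Yamashita and Fukushima [22] studied merit functions that need only be valid on the cone. It is shown in [22] that one such function combines exactness of KKT points, strict complementarity, twice differentiability at nondegenerate solutions and bounded level sets. We use the matrix version of their notion.

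**Definition 1.1** A function $\psi:K\times\mathcal E\to[0,\infty)$ is a *restricted SDCP-function* if it vanishes exactly at the pairs with $y\in K^*$ and $\langle x,y\rangle=0$.

Such a function gives the problem

$$\min_{x\in K}\ f(x):=\psi(x,F(x)).\tag{1}$$

The substitution $X=UU^T$ of Burer and Monteiro [5] never leaves $K$, so it suits restricted functions. It leads to the unconstrained problem

$$\min_{\omega=(U,u)\in R^{n\times r}\times R^l}\ g(\omega):=f(UU^T,u).\tag{2}$$

We ask how small $r\ge1$ can be if local minimization of (2) is to solve the SDCP.

**Definition 1.2** The map $F$ *depends on $m$ measurements* if there is a linear map $\mathcal A:S^n\to R^m$ such that $F(X,u)=F(X',u)$ whenever $\mathcal AX=\mathcal AX'$.

For example, the optimality conditions of the semidefinite program $\min\{\langle C,X\rangle\mid \mathcal AX=b,\ X\succeq0\}$ form the SDCP with the monotone map

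$$F(X,u)=(C-\mathcal A^*u,\ \mathcal AX-b).\tag{3}$$

Another example is $F(X)=C+\mathcal A^*F_0(\mathcal AX)$ with any monotone $F_0:R^m\to R^m$, which need not be a gradient.

The low-rank results known to us concern optimization problems. A solvable semidefinite program has a solution of rank $k$ with $k(k+1)/2\le m$ [2, 16]. Boumal, Voroninski and Bandeira [4] proved that its classical factorization has no spurious second-order stationary points when $r(r+1)/2>m$, provided that the constraints are regular and $C$ is generic. Under geometric assumptions, Waldspurger and Waters [21] located the threshold for generic $C$ at $r(r+3)/2>m$. Cifuentes and Moitra [8] obtained polynomial bounds for randomly perturbed data. Genericity cannot be dropped for that formulation: there are Max-Cut relaxations, where $m=n$, with spurious local minimizers at $r=n/2$ [15]. Square factors in nonlinear semidefinite programming are treated in [10].

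Our construction starts from Fukushima's regularized gap function [11]. With $X,Y$ denoting the matrix parts of $x,y$, it is

$$
\begin{aligned}
G(x,y)&=\max_{z\in K}\Big\{\langle y,x-z\rangle-\tfrac12\|x-z\|^2\Big\}
=\tfrac12\|y\|^2-\tfrac12\|[Y-X]_+\|^2\\
&=\tfrac12\|x-\Pi_K(x-y)\|^2+\langle [Y-X]_+,X\rangle ,
\end{aligned}\tag{4}
$$

where $\Pi_K$ and $[\cdot]_+$ are the projections onto $K$ and $S^n_+$. The function $G$ is a restricted SDCP-function. Define

$$Q(M,\mu)=\frac14\int_{-1}^1\Big\|\Big[M+\frac{\mu t}{\sqrt n}I\Big]_+\Big\|^2dt,\qquad \kappa(X)=1+\frac1n\operatorname{tr}(I+X)^{-1},$$

$$\Psi(x,y,\mu)=\tfrac12\|y\|^2-Q(Y-X,\mu)+\mu\big(\langle x,y\rangle-1\big)-\mu^2\kappa(X).$$

The function proposed here is

$$\phi(x,y):=\text{the largest root }\mu\text{ of }\Psi(x,y,\mu)=0.\tag{5}$$

The averaging in $Q$ is a standard smoothing [7]. The use of $\langle x,y\rangle$ to control level sets follows [14, 22, 23]. The term $\mu^2\kappa(X)$ makes $\Psi$ strictly concave in $X$ when $\mu>0$, and this concavity will take the place of genericity.

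**Lemma 1.1** Let $\mu\ge0$ and $\tau=\mu/\sqrt n$.

(a) $Q$ is convex, $\nabla Q$ is Lipschitz with constant 2, and $0\le\partial Q/\partial\mu\le\mu/3$.

(b) The matrices $W=\nabla_MQ$ and $Z=W-M$ are positive semidefinite. Moreover, $\langle W,Z\rangle\le\mu^2/16$ and $Q\ge\frac12\|W\|^2$.

(c) If $\mu>0$, then $Q=(\operatorname{tr}[M+\tau I]_+^3-\operatorname{tr}[M-\tau I]_+^3)/(12\tau)$. The second derivative of $\operatorname{tr}[M]^3_+$ is Lipschitz with an absolute constant. If $M$ is nonsingular, then $Q$ is $C^\infty$ near $(M,0)$.

**Proof.** The function $\frac12\|[M]_+\|^2$ is convex and has the nonexpansive gradient $[M]_+$. This and the identity

$$\frac{\partial Q}{\partial\mu}=\frac1{2\sqrt n}\int_{-1}^1t\,\big(\operatorname{tr}[M+\tau tI]_+-\operatorname{tr}[M]_+\big)dt$$

give (a).

Since $W$ is the average of $[M+\tau tI]_+$, Jensen's inequality gives $Q\ge\frac12\|W\|^2$. An eigenvalue $\lambda$ of $M$ with $|\lambda|<\tau$ corresponds to the eigenvalues $(\tau\pm\lambda)^2/(4\tau)$ of $W$ and $Z$. Any other eigenvalue corresponds to $[\pm\lambda]_+$. Each product is at most $\tau^2/16$, which proves (b).

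The formula in (c) follows by integration. For a smooth scalar function $q$, the divided-difference formula for the second derivative of $M\mapsto q(M)$ [3, Section V.3] bounds that derivative by $\sup|q''|$ in the Frobenius norm. Applying this to mollifications of $[\lambda]_+^2$ gives the Lipschitz assertion. Near $(M,0)$ with $M$ nonsingular, $Q=\frac12\|[M]_+\|^2+n_+\tau^2/6$, where $n_+$ is the number of positive eigenvalues. This function is smooth. $\square$

Since $1\le\kappa\le2$ on $S^n_+$, part (a) implies

$$\Psi(x,y,\mu)\ge G(x,y)+\mu(\langle x,y\rangle-1)-3\mu^2\qquad(x\in K,\ \mu\ge0).\tag{6}$$

In particular, $G\le\phi\,(1+|\langle x,y\rangle|+3\phi)$. Thus $\phi$ controls the natural residual appearing in (4).

**Theorem 1.1** The function $\phi$ is a restricted SDCP-function. It is defined on a neighborhood of $K\times\mathcal E$ and has there the locally Lipschitz gradient $(\nabla_x\Psi,\nabla_y\Psi)/D$. Here $D=-\partial\Psi/\partial\mu$, and all derivatives are taken at $\mu=\phi(x,y)$. For $x\in K$,

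$$\frac1{2+\|x\|}\le D\le1+|\langle x,y\rangle|+5\mu .\tag{7}$$

Moreover, $\phi$ is $C^2$ near every point of $K\times\mathcal E$ at which $\phi>0$ or $X+Y\succ0$.

**Proof.** Let $x\in K$ and $s=\langle x,y\rangle$. The function $\mu\mapsto\Psi+\mu^2$ is concave, and $\Psi=G\ge0$ at $\mu=0$.

If $G=0$, then $s=0$ and $\partial\Psi/\partial\mu=-1$ at $\mu=0$. Hence $\phi=0$ and $D=1$. If $G>0$, there is exactly one positive root $\mu$. Concavity then gives $G\le\mu D-\mu^2$, so $D\ge2\sqrt G$.

In both cases $D=\partial Q/\partial\mu+1-s+2\mu\kappa$. This gives the upper bound in (7), and also $D\ge1-s$. By (4),

$$s\le G+\|x\|\sqrt{2G}\le D^2/4+\|x\|D.$$

Therefore $1\le D+D^2/4+\|x\|D$, which gives the lower bound.

A root at which a concave function has negative derivative is its largest root. The remaining claims now follow from the implicit function theorem and Lemma 1.1. For the last claim, note that $Y-X$ is nonsingular if $\phi=0$ and $X+Y\succ0$. $\square$

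Our main result, Theorem 2.2, applies to every monotone $F$ that depends on $m$ measurements. It states that (2), built from $\phi$, has no spurious local minimizers whenever

$$r\ge n\qquad\text{or}\qquad \frac{r(r+3)}2>m .\tag{8}$$

Section 3 shows that no restricted SDCP-function with a locally Lipschitz gradient can improve on (8). It also shows that the Fischer–Burmeister function can fail with $m=2$ and $r=n-1$. Sections 4 and 5 treat strict complementarity, level sets and descent methods.

Except in Section 3, $f$ and $g$ are built from $\psi=\phi$. Norms are Euclidean or Frobenius norms, and $\Pi_{\mathcal L}$ is the projection onto a subspace $\mathcal L$. We say that $\omega=(U,u)$ solves the SDCP if $(UU^T,u)$ does. A solution is *nondegenerate* if $X+Y\succ0$, where $y=F(x)$. A stationary point $\omega$ of $g$ is a *strict saddle* if there are a direction $d$ and a constant $c>0$ such that $g(\omega+td)\le g(\omega)-ct^2$ for all small $|t|$.

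## 2. KKT points of the minimization problem and its factorization

We first record three properties of $\phi$. The first two play the part of the sign conditions in [22, Definition 2.1]. The third is the one needed for low rank.

**Lemma 2.1** Let $x\in K$ and $\mu=\phi(x,y)>0$. Put $w=(\nabla_MQ(Y-X,\mu),0)$ and $z=x-y+w$.

(a) $z\in K$ and $\nabla_y\Psi=(1+\mu)x-z$.

(b) $\langle\nabla_x\Psi,\nabla_y\Psi\rangle\ge\mu^2/2$.

(c) For every $H\in S^n$,

$$D\,\nabla^2_{XX}\phi[H,H]\le-\frac{2\mu^2\|H\|^2}{n(1+\|X\|)^3}+2\langle\nabla_X\phi,H\rangle\Big\langle\frac{\partial}{\partial\mu}\nabla_X\Psi,H\Big\rangle .$$

**Proof.** Put $d=y-w=x-z$, and regard $\kappa$ as a function of $x$. Then

$$\nabla_x\Psi=w+\mu y-\mu^2\nabla\kappa,\qquad\nabla_y\Psi=d+\mu x .$$

Lemma 1.1(b) gives (a), together with

$$\langle w,x\rangle\ge0,\qquad \langle w,d\rangle=\langle w,x\rangle-\langle w,z\rangle\ge-\mu^2/16 .$$

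From $\Psi=0$, $\kappa\ge1$ and $Q\ge\frac12\|w\|^2$ we obtain

$$\mu\langle x,y\rangle\ge\mu+\mu^2-\tfrac12\|y\|^2+\tfrac12\|w\|^2=\mu+\mu^2-\langle y,d\rangle+\tfrac12\|d\|^2 .$$

Finally, $\nabla\kappa=(-(I+X)^{-2}/n,\,0)$ satisfies $\|\nabla\kappa\|\le1$ and $\langle\nabla\kappa,x\rangle\le0$. Hence

$$
\begin{aligned}
\langle\nabla_x\Psi,\nabla_y\Psi\rangle
&=\langle w,d\rangle+\mu\big(\langle w,x\rangle+\langle y,d\rangle+\mu\langle x,y\rangle\big)-\mu^2\langle\nabla\kappa,d+\mu x\rangle\\
&\ge\tfrac{15}{16}\mu^2+\mu\big(\mu^2+\tfrac12\|d\|^2-\mu\|d\|\big)\ \ge\ \tfrac12\mu^2 .
\end{aligned}
$$

To prove (c), let $\mu(t)=\phi(x+t(H,0),y)$ and differentiate $\Psi(x+t(H,0),y,\mu(t))=0$ twice. At $t=0$,

$$D\mu''=\nabla^2_{XX}\Psi[H,H]+2\mu'\Big\langle\frac{\partial}{\partial\mu}\nabla_X\Psi,H\Big\rangle+(\mu')^2\frac{\partial^2\Psi}{\partial\mu^2}.$$

The last term is nonpositive. By convexity of $Q$, the first term is at most $-\mu^2\nabla^2\kappa[H,H]$. With $B=(I+X)^{-1}$,

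$$\nabla^2\kappa[H,H]=\frac2n\operatorname{tr}(BHBHB)\ge\frac{2\|H\|^2}{n(1+\|X\|)^3}.\qquad\square$$

A KKT point of (1) is a point $x\in K$ with $\nabla f(x)\in K^*$ and $\langle\nabla f(x),x\rangle=0$.

**Theorem 2.1** If $F$ is monotone, then every KKT point of (1) solves the SDCP.

**Proof.** Let $x\in K$, $y=F(x)$ and $\mu=f(x)>0$. We have $D\nabla f(x)=\nabla_x\Psi+F'(x)^*\nabla_y\Psi$, and monotonicity gives $\langle d,F'(x)d\rangle\ge0$ for all $d$. By Lemma 2.1(a) and (b),

$$\langle\nabla f(x),(1+\mu)x-z\rangle\ge\frac{\mu^2}{2D}>0 .\tag{9}$$

At a KKT point the left side would equal $-\langle\nabla f(x),z\rangle\le0$. $\square$

We now turn to the main theorem. Its rank-deficient case uses the argument of [6, 12], and the dimension count is of the kind used in [4, 21]. For a linear objective, that count may produce only a direction of zero curvature. Lemma 2.1(c) excludes this outcome.

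**Theorem 2.2** Suppose that $F$ is monotone and depends on $m$ measurements, and that (8) holds. Then every stationary point of $g$ either solves the SDCP or is a strict saddle. In particular, every local minimizer of $g$ solves the SDCP. If $F$ is $C^2$, so does every stationary point with a positive semidefinite Hessian.

**Proof.** Let $X=UU^T$, $x=(X,u)$ and $S=\nabla_Xf(x)$, and suppose that $\mu=f(x)>0$. For $V\in R^{n\times r}$ put $H=UV^T+VU^T$, so that

$$(U+tV)(U+tV)^T=X+tH+t^2VV^T.$$

If $\mathcal AH=0$, the corresponding value of $F$ is

$$F(X+t^2VV^T,u)=F(x)+t^2F'(x)(VV^T,0)+o(t^2).$$

Since $\phi$ is $C^2$ near $(x,F(x))$, such a $V$ satisfies

$$g(U+tV,u)=\mu+t\langle\nabla_X\phi,H\rangle+t^2\Big(\langle S,VV^T\rangle+\tfrac12\nabla^2_{XX}\phi[H,H]\Big)+o(t^2).\tag{10}$$

Now let $(U,u)$ be stationary. Then $SU=0$ and $\nabla_uf(x)=0$, and the linear term of (10) vanishes. We have $\langle\nabla f(x),x\rangle=0$, but $x$ is not a KKT point, by Theorem 2.1. Hence $Sv=-\lambda v$ for some unit vector $v$ and some $\lambda>0$. From $SU=0$ it follows that $U^Tv=0$.

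Suppose first that $Ua=0$ for a unit vector $a\in R^r$. Take $V=va^T$. Then $H=0$, and the coefficient of $t^2$ in (10) is $-\lambda<0$.

Otherwise $U$ has rank $r$. Since $U^Tv=0$, we have $r<n$, and so $r(r+3)/2>m$. Consider

$$V=UA+va^T,\qquad H=2UAU^T+Uav^T+va^TU^T,\qquad (A,a)\in S^r\times R^r.\tag{11}$$

The pairs $(A,a)$ form a space of dimension $r(r+3)/2$, so some nonzero pair satisfies $\mathcal AH=0$. For this pair $H\ne0$. Indeed, $H=0$ would give $Ua=Hv=0$, hence $a=0$, and then $A=0$.

We have $\langle S,VV^T\rangle=-\lambda\|a\|^2\le0$. Since $\langle\nabla_X\phi,H\rangle=0$, Lemma 2.1(c) gives $\nabla^2_{XX}\phi[H,H]<0$. The coefficient of $t^2$ in (10) is again negative. $\square$

**Corollary 2.1** Let $F$ be given by (3) for an arbitrary semidefinite program with $m$ equality constraints, and let $r(r+3)/2>m$. Then every stationary point $(U,u)$ of $g$ that is not a strict saddle gives a primal optimal solution $UU^T$ and a dual optimal solution $u$.

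**Remark.** The function $g$ costs more to evaluate than the classical Burer–Monteiro objective, because it involves the spectrum of $Y-X$. The identity

$$Q(M,\mu)+Q(-M,\mu)=\tfrac12\|M\|^2+\mu^2/6$$

shows that only the eigenvalues below $\mu/\sqrt n$ matter. Near a nondegenerate solution $(X^*,u^*)$ there are exactly $\operatorname{rank}X^*$ of them. Elsewhere there may be as many as $n$.

## 3. The least number of columns

In this section $l=0$, and $\psi$ is a general restricted SDCP-function. We write $\psi_X,\psi_Y$ for its partial gradients at a point $(X_0,Y_0)$. The SDCP is *strictly feasible* if $F(X)\succ0$ for some $X\succ0$. The following lemma produces problems with a prescribed local minimizer.

**Lemma 3.1** Let $X_0\succeq0$ have rank $r$, and let $\nabla\psi$ be Lipschitz near $(X_0,Y_0)$. Let $\mathcal L\subseteq S^n$ be a subspace of dimension $m$ that contains a positive definite matrix $E$ and a matrix $B$ with $\langle B,\psi_Y\rangle>0$. Suppose that, for some $c,c'>0$,

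$$\psi(X,Y_0)+\langle B,X-X_0\rangle\ge\psi(X_0,Y_0)+c\|X-X_0\|^2-c'\|\Pi_{\mathcal L}(X-X_0)\|^2\tag{12}$$

for all $X\succeq0$ of rank $r$ near $X_0$. Then there is a monotone polynomial map $F$ with the following properties:

- $F$ depends on $m$ measurements, and $F(X_0)=Y_0$;
- the SDCP is strictly feasible and has a solution of rank $k$ with $k(k+1)/2\le m$;
- every $U_0\in R^{n\times r}$ with $U_0U_0^T=X_0$ is a local minimizer of (2).

**Proof.** Put $h=\Pi_{\mathcal L}\psi_Y$ and $\xi=\Pi_{\mathcal L}(X-X_0)$. Since $\langle B,h\rangle>0$, there is a self-adjoint positive definite operator $J$ on $\mathcal L$ with $Jh=B$. For $\alpha,\beta>0$ define

$$\Theta(\xi)=\tfrac12\langle\xi,J\xi\rangle+\alpha\|\xi\|^2\langle h,\xi\rangle+\beta\|\xi\|^4,\qquad F(X)=Y_0+\nabla\Theta(\xi).$$

The least eigenvalue of $\nabla^2\Theta(\xi)$ is at least $\lambda_{\min}(J)-6\alpha\|h\|\|\xi\|+4\beta\|\xi\|^2$. Given $\alpha$, choose $\beta$ so large that $\Theta$ is convex. Then $F$ is monotone, and $F(X_0+tE)\succ0$ for large $t$.

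Because $E\in\mathcal L$, the convex function $\langle Y_0,X\rangle+\Theta(\xi)$ is coercive on $S^n_+$. Its minimizers solve the SDCP. Let $X$ be a solution of least rank $k$. If $k(k+1)/2>m$, some nonzero $H\in\mathcal L^\perp$ has its range in that of $X$. Moving along $H$ or $-H$ then gives a solution of smaller rank, as in [2, 16]. Hence $k(k+1)/2\le m$.

It remains to choose $\alpha$. Near $X_0$ we have $\|\nabla\Theta(\xi)\|\le(\|J\|+1)\|\xi\|$ and

$$\langle\psi_Y,\nabla\Theta(\xi)\rangle\ge\langle B,X-X_0\rangle+(\alpha\|h\|^2-1)\|\xi\|^2 .$$

With a local Lipschitz constant $L$ of $\nabla\psi$,

$$\psi(X,F(X))\ge\psi(X,Y_0)+\langle\psi_Y,\nabla\Theta\rangle-L\|X-X_0\|\,\|\nabla\Theta\|-L\|\nabla\Theta\|^2 .$$

By (12), for $X\succeq0$ of rank $r$ near $X_0$,

$$\psi(X,F(X))\ge\psi(X_0,Y_0)+\tfrac c2\|X-X_0\|^2+(\alpha\|h\|^2-c'')\|\xi\|^2,$$

where $c''$ does not depend on $\alpha$ or $\beta$. Take $\alpha>c''/\|h\|^2$. $\square$

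**Theorem 3.1** Let $1\le r<n$ and $r(r+3)/2\le m$. Let $\psi$ be any restricted SDCP-function with a locally Lipschitz gradient. Then there is a monotone polynomial map $F$, depending on $m$ measurements, for which (2) has a local minimizer that does not solve the SDCP. The SDCP can be taken strictly feasible, with a solution of rank at most $r$.

**Proof.** We may assume that $m=r(r+3)/2$. Partition matrices into blocks of sizes $r$, $1$ and $n-r-1$. Let $P$ be the projector onto the first $r$ coordinates, and let $v$ be the next coordinate vector.

The function $\chi(a,b)=\psi(aP,P-bvv^T)$ vanishes on $[0,1]^2$ only at the origin. The minimum of $\chi(a,b)-\delta\log(ab)$ over $(0,1]^2$ is attained, and it tends to $0$ as $\delta\downarrow0$. For small $\delta$ it is therefore attained at an interior point $(a,b)$, where both partial derivatives of $\chi$ are positive. Thus $X_0=aP$ and $Y_0=P-bvv^T$ satisfy

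$$\psi(X_0,Y_0)>0,\qquad\langle\psi_X,P\rangle>0,\qquad\langle\psi_Y,vv^T\rangle<0 .$$

Fix $\eta>0$ so small that $S_0=-vv^T+\eta(I-P-vv^T)$ satisfies $\langle S_0,\psi_Y\rangle>0$.

Let $T=\{H\in S^n\mid (I-P)H(I-P)=0\}$. Let $T'\subseteq T$ consist of the matrices supported on the $(1,3)$ and $(3,1)$ blocks. Define

$$N=\Big\{H-\frac{\langle\psi_X,H\rangle}{\langle\psi_X,P\rangle}P\ \Big|\ H\in T'\Big\}.$$

The space $T\cap N^\perp$ has dimension $m\ge2$ and contains $\Pi_T\psi_X\ne0$. It also contains $P+r\,\Pi_{T'}\psi_X/\langle\psi_X,P\rangle$, whose $(1,1)$ block is the identity. Perturbing this last matrix if necessary, we obtain a basis $\Pi_T\psi_X,M_2,\dots,M_m$ in which $M_2$ has a positive definite $(1,1)$ block. For large $\nu$ the matrix $E=M_2+\nu(I-P)$ is positive definite. Put

$$B=\lambda S_0-\psi_X,\qquad\mathcal L=\operatorname{span}\{B,E,M_3,\dots,M_m\}.$$

For every $\lambda$ we have $\dim\mathcal L=m$ and $T\cap\mathcal L^\perp=N$. For large $\lambda$ we also have $\langle B,\psi_Y\rangle>0$.

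We verify (12). Let $X\succeq0$ have rank $r$ and be near $X_0$, and put $H=\Pi_T(X-X_0)$. The Schur complement of $X_{11}$ vanishes, so $X-X_0=H+O(\|H\|^2)$ and

$$\langle S_0,X-X_0\rangle=q(H)+O(\|H\|^3),\qquad q(H)=\frac{\eta\|H_{13}\|^2-\|H_{12}\|^2}{a}.$$

With $L$ as before, the left side of (12) is at least

$$\psi(X_0,Y_0)+\lambda q(H)-L\|H\|^2+O(\|H\|^3).$$

The form $q$ is positive definite on $N$, so the same holds for $\lambda q-L\|\cdot\|^2$ when $\lambda$ is large. Since $N=T\cap\mathcal L^\perp$, adding a large multiple of $\|\Pi_{\mathcal L}H\|^2$ makes this form positive definite on $T$. This proves (12).

Lemma 3.1 now applies. Its solution has rank at most $r$, because $m<(r+1)(r+2)/2$. $\square$

A standard merit function can need far more columns than (8). Consider the squared Fischer–Burmeister function [20],

$$\psi_{FB}(X,Y)=\tfrac12\|(X^2+Y^2)^{1/2}-X-Y\|^2 .$$

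**Theorem 3.2** Let $n\ge2$, $r=n-1$ and $\psi=\psi_{FB}$. There is a strictly feasible monotone SDCP, depending on two measurements and having a solution of rank at most one, for which (2) has a local minimizer that is not a solution.

**Proof.** Let $v$ be a unit vector, and put

$$P=I-vv^T,\quad X_0=aP,\quad Y_0=-2P-vv^T,\quad \mathcal L=\operatorname{span}\{P,vv^T\}.$$

The function $\psi$ is positive and smooth near $(X_0,Y_0)$. By orthogonal invariance and the scalar formulas for its derivatives,

$$\psi_X=\alpha_1P-2vv^T,\qquad\psi_Y=\beta_1P-4vv^T,$$

where $\alpha_1=O(a^{-2})$ and $\beta_1=O(1)$ as $a\to\infty$. Hence $B=-\alpha_1P-a^{-3/2}vv^T$ satisfies $\langle B,\psi_Y\rangle>0$ for large $a$.

Since $\psi_X+B$ is a multiple of $vv^T$, the point $X_0$ is stationary for $\psi(X,Y_0)+\langle B,X\rangle$ on the manifold of matrices of rank $n-1$. To obtain (12), it suffices to show that the Hessian on this manifold is positive definite. The tangent space is $S^{n-1}\oplus R^{n-1}$. By invariance under $O(n-1)\times O(1)$, the Hessian has no cross terms and is a multiple of the identity on $R^{n-1}$.

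Along $S^{n-1}$, the matrix $X$ commutes with $Y_0$. The Hessian is positive definite there because $\frac12(\sqrt{a^2+4}-a+2)^2$ has a positive second derivative in $a$.

For the other summand, take $X_\theta=a(I-ww^T)$ with $w=v\cos\theta+e\sin\theta$, where $e\perp v$ is a unit vector. The second derivative of $\langle B,X_\theta\rangle$ at $\theta=0$ is $O(a^{-1/2})$. Only the $2\times2$ block on $\operatorname{span}\{e,v\}$ depends on $\theta$. On this block, $M=X_\theta^2+Y_0^2$ has trace $a^2+5$ and determinant $a^2\gamma+4$, where $\gamma=1+3\sin^2\theta$. Also,

$$M^{1/2}=\frac{M+\sqrt{\det M}\,I}{\sqrt{\operatorname{tr}M+2\sqrt{\det M}}}.$$

It follows that $M^{1/2}-X_\theta$ extends analytically in $(1/a,\theta)$ to a neighborhood of $(0,0)$, with value $\sqrt\gamma\,ww^T$ at $1/a=0$. The second derivative of $\psi(X_\theta,Y_0)$ at $\theta=0$ therefore tends to that of $\gamma/2+\sqrt\gamma\,(1+\sin^2\theta)$, which is $8$. So (12) holds for large $a$, and Lemma 3.1 applies with $m=2$. $\square$

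By Theorem 2.2, two columns suffice for the same problem when $\phi$ is used.

## 4. The strict complementarity and the quadratic growth

The number $r$ in (8) will often exceed the rank of the solution. In that case, strict complementarity in (1) is what gives $g$ quadratic growth. For semidefinite programs, this connection is studied in [9].

**Theorem 4.1** If $x^*$ solves the SDCP, then $\nabla f(x^*)=F(x^*)$. In particular, a nondegenerate solution is a strictly complementary KKT point of (1).

**Proof.** At a solution we have $\mu=0$, $D=1$ and $([Y-X]_+,0)=y$. Hence $\nabla_x\Psi=y$ and $\nabla_y\Psi=0$. $\square$

Let $\rho(x)=x-\Pi_K(x-F(x))$. We use the local error bound

$$\|x-x^*\|\le c_0\|\rho(x)\|\qquad\text{for }x\in K\text{ near }x^*.\tag{13}$$

It holds at a nondegenerate solution if $\rho'(x^*)$ is nonsingular. This is the counterpart of the linear independence condition in [22, Theorem 3.3].

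**Theorem 4.2** Let $F$ be $C^2$, and let $\omega^*$ give a nondegenerate solution $x^*=(X^*,u^*)$ satisfying (13). Then there is a $c>0$ such that, for $\omega$ near $\omega^*$,

$$g(\omega)\ge c\operatorname{dist}(\omega,g^{-1}(0))^2,\qquad\|\nabla g(\omega)\|^2\ge c\,g(\omega).$$

**Proof.** Below, $c_1,c_2,\dots$ are positive constants. By (6), $2f(x)\ge G(x,F(x))$ near $x^*$.

Let $P(x)$ be the projector onto the positive eigenspace of $Y-X$, where $y=F(x)$. By nondegeneracy, $P(x)$ is Lipschitz near $x^*$, the projector $P(x^*)$ has range $\ker X^*$, and $[Y-X]_+\succeq c_1P(x)$. Hence (4) and (13) give

$$g(\omega)\ge c_2\big(\|x-x^*\|^2+\|P(x)U\|^2\big)\ge c_3\big(\|x-x^*\|^2+\|P(x^*)U\|^2\big).$$

Choose coordinates in which $X^*=\operatorname{diag}(\Lambda,0)$ with $\Lambda\succ0$, and split the rows of $U$ into $U_1$ and $U_2$. Let $\bar U$ have the row blocks $\Lambda^{1/2}(U_1U_1^T)^{-1/2}U_1$ and $0$, and put $\bar\omega=(\bar U,u^*)$. Then $\bar U\bar U^T=X^*$, so $g(\bar\omega)=0$, and

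$$\|\omega-\bar\omega\|^2\le c_4\|x-x^*\|^2+\|U_2\|^2\le c_5\,g(\omega).$$

This proves the first inequality.

The second follows by a standard argument (see [17]). By Theorem 1.1, $g$ is $C^2$ near $\omega^*$. Since $\nabla g(\bar\omega)=0$, Taylor's formula gives

$$\langle\nabla g(\omega),\omega-\bar\omega\rangle=2g(\omega)+o(\|\omega-\bar\omega\|^2)\ge g(\omega)$$

for $\omega$ near $\omega^*$. Thus $\|\nabla g(\omega)\|^2\ge g(\omega)/c_5$. $\square$

**Remark.** The use of a restricted function is essential here. Suppose that $\psi$ is nonnegative on all of $\mathcal E\times\mathcal E$ and has a locally Lipschitz gradient. Then $\nabla\psi$ vanishes at $(x^*,F(x^*))$. If $\operatorname{rank}X^*<\min\{r,n\}$, choose unit vectors $v$ and $a$ with $X^*v=0$ and $U^*a=0$. At $(U^*+tva^T,u^*)$ the objective is $O(t^4)$. For an isolated solution and small $t$, the distance from this point to the zero set is $|t|$. Quadratic growth therefore fails.

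## 5. Bounded level sets and descent methods

We call the SDCP *stably feasible* if, for every sufficiently small $d\in\mathcal E$, there is an $\hat x\in K$ with $F(\hat x)-d\in K^*$. For $l=0$ this follows from strict feasibility. For (3) it holds when $\mathcal A$ is onto and the primal and dual Slater conditions are satisfied.

**Theorem 5.1** If $F$ is monotone and the SDCP is stably feasible, then all level sets of $f$ on $K$, and of $g$, are bounded.

**Proof.** Let $x\in K$, $y=F(x)$ and $f(x)\le c$, where $c>0$. Then $\Psi(x,y,c)\le0$, and (6) gives

$$G(x,y)+c\langle x,y\rangle\le c+3c^2.$$

Take $d$ and $\hat x$ as above. The choice $z=x+c\hat x$ in (4) gives $G(x,y)\ge-c\langle y,\hat x\rangle-c^2\|\hat x\|^2/2$. By monotonicity,

$$\langle y,x-\hat x\rangle\ge\langle F(\hat x),x-\hat x\rangle\ge\langle d,x\rangle-\langle F(\hat x),\hat x\rangle .$$

Together these inequalities yield

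$$\langle d,x\rangle\le1+3c+\langle F(\hat x),\hat x\rangle+\tfrac c2\|\hat x\|^2 .$$

Letting $d$ run through small positive and negative multiples of a basis bounds $x$. The assertion for $g$ follows from $\|U\|^2=\operatorname{tr}X$. $\square$

**Theorem 5.2** Assume the hypotheses of Theorems 2.2 and 5.1, and let $F$ be semialgebraic and $C^2$. Fix $c>0$. For every sufficiently small $\eta>0$ and almost every $\omega^0$ with $g(\omega^0)\le c$, the iterates

$$\omega^{k+1}=\omega^k-\eta\nabla g(\omega^k)$$

converge to a point that solves the SDCP. The convergence is R-linear if that solution is nondegenerate and satisfies (13).

**Proof.** Take a closed ball containing the unit neighborhood of the compact set $\Omega=\{g\le c\}$. Let $L$ bound both $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ on this ball, and let $\eta<1/L$. The map $T=\mathrm{id}-\eta\nabla g$ satisfies

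$$g(T\omega)\le g(\omega)-\tfrac\eta2\|\nabla g(\omega)\|^2\qquad(\omega\in\Omega),\tag{14}$$

so it maps $\Omega$ into itself.

By Lemma 1.1(c) and (5), $g$ is semialgebraic. For a semialgebraic $C^1$ function, bounded gradient iterates satisfying (14) converge to a stationary point [1].

We exclude the other stationary points as in [13]. Let $\bar\omega\in\Omega$ be stationary with $g(\bar\omega)>0$. Near $\bar\omega$, the map $T$ is a $C^1$ diffeomorphism. By Theorem 2.2, $T'(\bar\omega)$ has an eigenvalue greater than one. The center-stable manifold theorem [18, Theorem III.7] gives a neighborhood of $\bar\omega$ such that the points whose orbits stay in it form a null set. Countably many such neighborhoods cover all these stationary points. Since $T$ is bi-Lipschitz on $\Omega$, preimages of null sets are null. Hence almost every orbit converges to a solution.

Under the last assumption, (14) and Theorem 4.2 show that $g(\omega^k)$ eventually decreases geometrically. Moreover, $\|\omega^{k+1}-\omega^k\|^2\le2\eta\,g(\omega^k)$, which gives the R-linear rate. $\square$

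The last theorem makes Theorem 2.2 quantitative. Its bounds hold for each instance, without random perturbation of the data.

**Theorem 5.3** Assume the hypotheses of Theorem 2.2, and let $F$ be $C^3$. Let $R\ge1$, and let $\Gamma\ge R+1$ bound the norms of $F$ and its first three derivatives on $\{x\in K\mid\|x\|\le R^2\}$. There is an absolute constant $c$ for which the following statements hold.

(a) Put $\theta=(n\Gamma)^{-c}$. If $\|\omega\|\le R$ and $\mu=g(\omega)>0$, then

$$\|\nabla g(\omega)\|\ge\theta\mu^5\qquad\text{or}\qquad\lambda_{\min}(\nabla^2g(\omega))\le-\theta\mu^4 .$$

(b) Suppose that $\{g\le g(\omega^0)\}$ lies in the ball of radius $R-1$ about the origin. Let $0<\varepsilon\le1$ and $\eta=(\varepsilon/(n\Gamma))^c$. Let $\omega^{k+1}$ be the best of the points $\omega^k\pm\eta d$, where $d$ is the normalized gradient (if nonzero) or a unit eigenvector for the least eigenvalue of the Hessian. Then $g(\omega^k)<\varepsilon$ is reached within a number of iterations polynomial in $n$, $\Gamma$ and $1/\varepsilon$.

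**Proof.** In this proof, $O(\cdot)$ hides fixed powers of $n\Gamma$, and $c_1,c_2,c_3$ are fixed negative powers of $n\Gamma$.

On the ball $\|\omega\|\le R$, the equation $\Psi=0$ gives $\mu^2\le\frac12\|y\|^2+\mu|\langle x,y\rangle|$, so $\mu=O(1)$. By (7), both $D$ and $1/D$ are $O(1)$. Where $\mu>0$, Lemma 1.1(a) and implicit differentiation show that the first and second derivatives of $\Psi,\phi,f$ and $g$ are $O(1)$. By Lemma 1.1(c), $\nabla^2g$ has local Lipschitz constant $O(\mu^{-4})$.

(a) Suppose that $\|\nabla g\|<\theta\mu^5$, and use the notation in the proof of Theorem 2.2. Each estimate below holds once $c$ is large enough.

Both $SU$ and $\nabla_uf$ are $O(\theta\mu^5)$, so (9) gives $\langle S,Z\rangle\le-\mu^2/(4D)$, where $Z$ is the matrix part of $z$. Since $Z\succeq0$ and $\operatorname{tr}Z=O(1)$, there is a unit vector $v$ with $Sv=-\lambda v$ and $\lambda\ge c_1\mu^2$. Moreover,

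$$\|U^Tv\|\le\|SU\|/\lambda=O(\theta\mu^3).$$

Let $\sigma=\min_{\|a\|=1}\|Ua\|$. For a minimizing $a$ and $V=va^T$, we have $\nabla^2g[V,V]=-2\lambda+O(\sigma^2)$. This proves the assertion if $\sigma\le c_2\mu$, for a suitable $c_2$.

Suppose that $\sigma>c_2\mu$. Then $r\le n$. The case $r=n$ is impossible, because it would give $\|U^Tv\|\ge\sigma$. We can therefore choose $V$ and $H$ as in (11), with $\mathcal AH=0$ and $\|UA\|^2+\|a\|^2=1$. Then $\|V\|^2\le2$ and $\|A\|\le1/\sigma$, and

$$\|H\|^2\ge4\|UAU^T\|^2+2\|Ua\|^2-O(\|U^Tv\|)\ge2\sigma^2-O(\theta\mu^3)\ge\sigma^2,$$

$$\langle S,VV^T\rangle\le-\lambda\|a\|^2+3\|SU\|\,\|A\|\le O(\theta\mu^4).$$

By (10), $\langle\nabla_X\phi,H\rangle=\langle\nabla_Ug,V\rangle=O(\theta\mu^5)$. Lemma 2.1(c) and (10) now give

$$\nabla^2g[V,V]\le-c_3\mu^4+O(\theta\mu^4)\le-2\theta\mu^4 .$$

(b) Fix a $\theta$ for which (a) holds, and take the exponent in $\eta$ sufficiently large. Let $g(\omega^k)\ge\varepsilon$. Then $g\ge\varepsilon/2$ within distance $\eta$ of $\omega^k$. By (a) and Taylor's formula, one of the trial points reduces $g$ by at least

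$$\min\Big\{\eta\theta\varepsilon^5-O(\eta^2),\ \tfrac12\eta^2\theta\varepsilon^4-O(\eta^3\varepsilon^{-4})\Big\}\ge\eta^3 .$$

Hence there are at most $g(\omega^0)/\eta^3=O(\eta^{-3})$ such iterations. $\square$

## 6. Concluding remarks

For monotone maps that depend on $m$ measurements, (8) is the exact condition under which a restricted SDCP-function with a locally Lipschitz gradient can keep (2) free of spurious local minimizers. The single function $\phi$ achieves this for all $m$ and $r$. For monotone problems it also has the four properties considered in [22]. Table 1 compares it with two standard functions.

**Table 1: Merit functions for the SDCP with $l=0$**

| | KKT point | s.c. | level sets | twice diff. | low rank |
|---|---|---|---|---|---|
| regularized gap | $F'$ positive definite | yes | no | yes | no |
| squared Fischer–Burmeister | $F$ monotone | no | no | yes | no |
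| $\phi$ | $F$ monotone | yes | yes | yes | yes |

The first column gives a condition under which KKT points are solutions. For the Fischer–Burmeister function it refers to the unconstrained problem [20]. The next three columns concern preservation of strict complementarity, bounded level sets for strictly feasible monotone problems, and twice differentiability at nondegenerate solutions when $F$ is $C^2$. The last column records whether the conclusion of Theorem 2.2 holds. The negative entries in the last column and under "level sets" follow from Theorem 3.2 and the one-dimensional examples in [22].

We have not tried to optimize the exponents in Theorem 5.3, and we make no claim about practical speed. We also do not know whether a smooth merit function can have the property in Theorem 2.2 while using only $O(r)$ eigenpairs at every point.
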